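\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\db}{\mathbf{d}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Convergence Bound for Segmented Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segmented over-the-air (SegOTA) federated learning shortens the uplink phase by having different device groups send different parts of the model at once. Its design rests on a bound on the expected optimality gap due to Zhang, Dong, Liang, Afana, and Ahmed. We derive this bound from one triangle inequality for the root-mean-square error, which also gives a stronger estimate. One hypothesis needs correcting: the original paper prints one gradient divergence assumption and uses another in its proof. Under the assumption used, we obtain the bound with the original constants and the full range of learning rates. Under the assumption printed, a whole round is a single inexact gradient step, and the same proof gives the bound under an explicit step-size condition. A two-device example shows that the printed statement is false if no condition is added.
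\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{McMahan}, devices train on their own data and a server combines the resulting models. When the server is a wireless base station (BS), the channel itself can do the combining by superposing analog signals. The SegOTA method of Zhang \emph{et al.} \cite{SegOTA} uses a multi-antenna BS to combine several segments of the model simultaneously. Its main theorem \cite[Proposition~1]{SegOTA} bounds the training error in terms of the device grouping, the beamformers, and the powers.

The same authors give bounds of this form for multi-model FL \cite{MultiModel}, with the proof omitted, and for segmented downlink broadcast \cite{SegAB}. For SegOTA, the only proof we know is the one in \cite{SegOTA}. It compares each round with centralized gradient descent, as was done earlier in \cite{Wang}. It then bounds four mean-square terms, one by reference to \cite{Bhuyan} and three by separate expansions over segments, devices, and local iterations.

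These expansions can be avoided by estimating the root-mean-square error and squaring only at the end. Unsquared distances are standard for inexact gradient methods \cite{Schmidt}, and root-mean-square bounds for over-the-air FL appear in \cite{Abrar}. We keep from \cite{SegOTA} the comparison with an exact gradient update and the separation of learning errors from channel errors. Our contributions are the following.

\begin{itemize}
\item We give a short, self-contained proof of the SegOTA bound under the hypotheses used in its original proof. It needs one elementary lemma about a single gradient step, which we also prove.

\item The proof yields a sharper recursion. It avoids the loss of a factor $4$ in every round, and it reduces the coefficient of the mini-batch error from $S_tK^2$ to $K$, for $S_t$ segments and $K$ devices.

\item We show that the statement as printed in \cite{SegOTA} is false. It becomes true when the total step length in a round is moderate, and its proof then needs no centralized trajectory.
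\end{itemize}

\section{Wireless FL System Model}

Device $k\in\{1,\ldots,K\}$ has a loss function $F_k:\mathbb{R}^D\to\mathbb{R}$. The global loss $F$ is the average of the $F_k$ weighted by dataset size, and $\tb^\star$ is its minimizer. In round $t\in\{0,\ldots,T-1\}$, every device starts from the global model, $\tb^0_{k,t}=\tb_t$, and computes
\begin{equation}
\tb^{\tau+1}_{k,t}=\tb^\tau_{k,t}-\eta_t\nabla F_k(\tb^\tau_{k,t};\Bc^\tau_{k,t}),\quad 0\le\tau<J,
\label{eq:sgd}
\end{equation}
with learning rate $\eta_t>0$ and mini-batches $\Bc^\tau_{k,t}$. We write
\[
\bm{\xi}^\tau_{k,t}\triangleq\nabla F_k(\tb^\tau_{k,t};\Bc^\tau_{k,t})-\nabla F_k(\tb^\tau_{k,t})
\]
for the mini-batch error.

\section{Uplink Segmented Aggregation}

We recall the uplink of \cite{SegOTA}. In round $t$, the coordinates are split into $S_t$ segments of length $I_t=\lceil D/S_t\rceil$, with zero padding if needed. Segment $i$ of a vector $\x$ is written $[\x]_i$ and is identified isometrically with a vector in $\mathbb{C}^{I_t/2}$. The devices are partitioned into groups $\Kc_{1,t},\ldots,\Kc_{S_t,t}$, which we number so that group $i$ sends segment $i$.

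Let $\mathbf{h}_{k,t}$ and $p_{k,t}$ be the channel and power of device $k$, and let $\mathbf{w}_{i,t}$ be the unit-norm receive beamformer for group $i$. Define
\[
b_{ik,t}\triangleq\sqrt{p_{k,t}}\,|\mathbf{h}_{k,t}^{\mathsf H}\mathbf{w}_{i,t}|.
\]
Device $k\in\Kc_{i,t}$ takes $\s_{k,t}\triangleq[\tb^J_{k,t}]_i$ and transmits $a_{k,t}\s_{k,t}/\|\s_{k,t}\|$. Here $|a_{k,t}|^2=p_{k,t}$, and the phase is chosen so that $\mathbf{w}_{i,t}^{\mathsf H}\mathbf{h}_{k,t}a_{k,t}=b_{ik,t}$. Beamformer $i$ therefore outputs
\[
\sum_{k\in\Kc_{i,t}}\alpha_{k,t}\s_{k,t}+\mathbf{e}_{i,t}+\mathbf{n}_{i,t},
\qquad \alpha_{k,t}\triangleq\frac{b_{ik,t}}{\|\s_{k,t}\|},
\]
where the interference is
\begin{equation}
\mathbf{e}_{i,t}\triangleq\sum_{k\notin\Kc_{i,t}}\mathbf{w}_{i,t}^{\mathsf H}\mathbf{h}_{k,t}a_{k,t}\frac{\s_{k,t}}{\|\s_{k,t}\|}.
\label{eq:interference}
\end{equation}
This sum has $Z_{i,t}\triangleq K-|\Kc_{i,t}|$ terms, of norms $b_{ik,t}$. The noise $\mathbf{n}_{i,t}\sim\mathcal{CN}(\mathbf{0},\sigma^2\mathbf{I})$ is independent of the local models of round $t$, and $\E\|\mathbf{n}_{i,t}\|^2=\tilde\sigma_t^2\triangleq\sigma^2I_t/2$.

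The BS divides the output by $\alpha^{\mathrm s}_{i,t}\triangleq\sum_{k\in\Kc_{i,t}}\alpha_{k,t}$. With $\rho_{k,t}\triangleq\alpha_{k,t}/\alpha^{\mathrm s}_{i,t}$, the result is
\begin{equation}
[\tb_{t+1}]_i=\!\sum_{k\in\Kc_{i,t}}\!\rho_{k,t}\s_{k,t}+[\bm{\delta}_t]_i,
\quad [\bm{\delta}_t]_i\triangleq\frac{\mathbf{e}_{i,t}+\mathbf{n}_{i,t}}{\alpha^{\mathrm s}_{i,t}}.
\label{eq:update}
\end{equation}
The weights $\rho_{k,t}$ are random, nonnegative, and sum to one in each group. Padded coordinates are discarded, which can only decrease $\|\bm{\delta}_t\|$.

As in \cite{SegOTA}, the denominators above are taken to be nonzero, and expectations are computed with the channels, segment assignments, and design variables held fixed. We let $\nu$ be any constant such that
\begin{equation}
\E\big[\max\nolimits_k\|\s_{k,t}\|^2\big]\le\nu\quad\text{for all }t.
\label{eq:nu}
\end{equation}
In \cite{SegOTA}, $\nu$ is the largest squared norm of a local segment and is treated as a constant. Any sure upper bound on that maximum satisfies \eqref{eq:nu}, and so does its mean.

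\section{SegOTA Convergence Analysis}

\subsection{Assumptions}

\begin{assumption}\label{as:convex}
Every $F_k$ is $L$-smooth and $\lambda$-strongly convex, with $0<\lambda\le L$.
\end{assumption}

The second assumption compares the local gradients with the global gradient at reference points $\vb^\tau_t$. There are two choices:
\begin{itemize}
\item \emph{Moving reference:} $\vb^0_t=\tb_t$ and $\vb^{\tau+1}_t=\vb^\tau_t-\eta_t\nabla F(\vb^\tau_t)$.
\item \emph{Fixed reference:} $\vb^\tau_t=\tb_t$ for all $\tau$.
\end{itemize}

\begin{assumption}\label{as:div}
There are $\phi,\mu\ge0$ such that, for all $t,\tau,i,k$, we have $\E\|[\bm{\xi}^\tau_{k,t}]_i\|^2\le\mu$ and
\begin{equation}
\E\Big\|\Big[\nabla F(\vb^\tau_t)-\sum_{j\in\Kc_{i,t}}\rho_{j,t}\nabla F_j(\tb^\tau_{j,t})\Big]_i\Big\|^2\le\phi.
\label{eq:div}
\end{equation}
\end{assumption}

Assumption~2 of \cite{SegOTA} is printed with the fixed reference and unspecified convex weights $c_k$. It is applied, in step $(c)$ of the first estimate in \cite[Appendix~A]{SegOTA}, with the moving reference and $c_k=\rho_{k,t}$. We use these weights and treat both references in one argument.

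\subsection{The Optimality Gap Bound}

The following fact is classical \cite{Polyak}. Appendix~\ref{app:step} contains a proof.

\begin{lemma}[One gradient step]\label{lem:step}
Let $\kappa(\gamma)\triangleq\max\{1-\gamma\lambda,\ \gamma L-1\}$. Under Assumption~\ref{as:convex}, for all $\gamma>0$ and $\x\in\mathbb{R}^D$,
\[
\|\x-\gamma\nabla F(\x)-\tb^\star\|\le\kappa(\gamma)\|\x-\tb^\star\|.
\]
\end{lemma}

The constants of \cite{SegOTA} are $\Gamma\triangleq\E\|\tb_0-\tb^\star\|^2$ and
\begin{align*}
G_t&\triangleq4(1-\eta_t\lambda)^{2J},\qquad
C_t\triangleq4\eta_t^2J^2S_t(\phi+K^2\mu),\\
H_t&\triangleq4\nu\sum_{i=1}^{S_t}
\frac{\tilde\sigma_t^2+Z_{i,t}\sum_{k\notin\Kc_{i,t}}b_{ik,t}^2}
{\big(\sum_{k\in\Kc_{i,t}}b_{ik,t}\big)^2}.
\end{align*}
We work with the norm $\rms{\x}\triangleq(\E\|\x\|^2)^{1/2}$ on random vectors and set $r_t\triangleq\rms{\tb_t-\tb^\star}$.

\begin{proposition}\label{prop:main}
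Let Assumptions~\ref{as:convex} and \ref{as:div} hold, and let $\eta_t<1/L$ for all $t$. Put $q_t=(1-\eta_t\lambda)^J$ for the moving reference and $q_t=\kappa(J\eta_t)$ for the fixed reference. Then
\begin{equation}
r_{t+1}\le q_tr_t+\eta_tJ\big(\sqrt{S_t\phi}+\sqrt{K\mu}\big)+\tfrac12\sqrt{H_t}.
\label{eq:rec}
\end{equation}
For the moving reference, it follows that
\begin{equation}
\E\|\tb_T-\tb^\star\|^2\le\sum_{t=0}^{T-1}(H_t+C_t)\!\prod_{s=t+1}^{T-1}\!G_s+\Gamma\prod_{t=0}^{T-1}G_t,
\label{eq:main}
\end{equation}
which is the bound of \cite[Proposition~1]{SegOTA}. For the fixed reference, \eqref{eq:main} holds provided that
\begin{equation}
J\eta_tL\le1+(1-\eta_t\lambda)^J\quad\text{for all }t.
\label{eq:stepsize}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix a round, and omit $t$ from quantities internal to it. Define the aggregated gradient $\mathbf{g}^\tau$ by
\[
[\mathbf{g}^\tau]_i\triangleq\sum_{k\in\Kc_i}\rho_k\big[\nabla F_k(\tb^\tau_k)+\bm{\xi}^\tau_k\big]_i.
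\]
By \eqref{eq:sgd} and \eqref{eq:update}, $\tb_{t+1}=\tb_t-\eta\sum_{\tau<J}\mathbf{g}^\tau+\bm{\delta}$. With $\y\triangleq\tb_t-\eta\sum_{\tau<J}\nabla F(\vb^\tau)$, the triangle inequality gives
\begin{align}
r_{t+1}\le{}&\rms{\y-\tb^\star}\nonumber\\
&+\eta\sum_{\tau<J}\rms{\mathbf{g}^\tau-\nabla F(\vb^\tau)}+\rms{\bm{\delta}}.
\label{eq:triangle}
\end{align}

The point $\y$ is reached from $\tb_t$ by $J$ gradient steps of size $\eta$ (moving reference) or by one step of size $J\eta$ (fixed reference). Since $\kappa(\eta)=1-\eta\lambda$, Lemma~\ref{lem:step} bounds the first term by $q_tr_t$.

By convexity and $\rho_k\le1$, the part of $\mathbf{g}^\tau$ due to the $\bm{\xi}^\tau_k$ has squared norm at most $\sum_i\sum_{k\in\Kc_i}\|[\bm{\xi}^\tau_k]_i\|^2$. This sum has one term per device, so its mean is at most $K\mu$. By \eqref{eq:div}, the rest of $\mathbf{g}^\tau-\nabla F(\vb^\tau)$ has mean square at most $S\phi$. Each summand in \eqref{eq:triangle} is thus at most $\sqrt{S\phi}+\sqrt{K\mu}$.

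For the last term, $\alpha^{\mathrm s}_i\ge(\sum_{k\in\Kc_i}b_{ik})/\max_k\|\s_k\|$, and the Cauchy--Schwarz inequality in \eqref{eq:interference} gives $\|\mathbf{e}_i\|^2\le Z_i\sum_{k\notin\Kc_i}b_{ik}^2$. Averaging first over the independent, centered noise and then using \eqref{eq:nu}, we get
\[
\E\|\bm{\delta}\|^2\le\sum_i\E\bigg[\frac{\tilde\sigma^2+\|\mathbf{e}_i\|^2}{(\alpha^{\mathrm s}_i)^2}\bigg]\le\frac{H_t}{4}.
\]
This proves \eqref{eq:rec}.

In both cases where \eqref{eq:main} is claimed, $q_t\le(1-\eta_t\lambda)^J$. For the fixed reference, this follows from \eqref{eq:stepsize} and Bernoulli's inequality $1-J\eta_t\lambda\le(1-\eta_t\lambda)^J$. The square of a sum of four numbers is at most four times the sum of their squares, and $K\le S_tK^2$. Hence \eqref{eq:rec} gives $r_{t+1}^2\le G_tr_t^2+C_t+H_t$, and induction gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Consequences for SegOTA Design}

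The recursion \eqref{eq:rec} is stronger than \eqref{eq:main}. If $q_t\le q<1$ and the additive terms in \eqref{eq:rec} total at most $\Delta$ in each round, then
\[
r_T\le q^T\sqrt{\Gamma}+\frac{\Delta}{1-q}.
\]
For the moving reference, this controls the error uniformly in $T$ at every constant learning rate $\eta<1/L$. In contrast, the right side of \eqref{eq:main} grows exponentially when $(1-\eta\lambda)^J>1/2$.

For the fixed reference, \eqref{eq:stepsize} includes all rates $\eta_t\le1/(JL)$. Without \eqref{eq:stepsize}, squaring \eqref{eq:rec} still gives \eqref{eq:main} with $4\kappa(J\eta_t)^2$ in place of $G_t$. With $\phi$, $\mu$, and $\nu$ regarded as given, the design variables enter all these bounds only through $H_t$. The per-round objective used in \cite{SegOTA} is therefore justified under either reference.

\section{A Counterexample to the Printed Statement}

We now show that \eqref{eq:stepsize} cannot simply be deleted, however the weights $c_k$ in \cite{SegOTA} are quantified. This section plays no part in the proof above. It uses quadratic losses with different flat directions, a familiar tool in lower bounds for local gradient methods \cite{Patel}.

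\begin{proposition}\label{prop:counter}
For every $M>0$, there is an instance with $T=1$ and $\eta_0<1/L$ such that:
\begin{enumerate}
\item Assumptions~\ref{as:convex} and \ref{as:div} hold with the fixed reference, even if the weights in \eqref{eq:div} are replaced by arbitrary convex weights on all devices;
\item the left side of \eqref{eq:main} exceeds $M$ times the right side.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix $0<\epsilon<1$, and take $J\ge1/\epsilon$, $\lambda=J^{-2}$, and $\eta_0=\eta=1/8$. Let $K=S_0=2$ and $\tb=(x_1,y_1,x_2,y_2)$, with device $k$ sending $(x_k,y_k)$. Set
\begin{gather*}
\db_1=(1,0,1,\epsilon),\qquad\db_2=(1,\epsilon,1,0),\\
\tb^{\mathsf T}\mathbf{Q}_k\tb=(x_1-x_2)^2+(\epsilon x_1-y_1-y_2)^2+y_k^2,\\
F_k(\tb)=\db_k^{\mathsf T}\tb+\tfrac12\tb^{\mathsf T}(\mathbf{Q}_k+\lambda\mathbf{I})\tb,
\end{gather*}
with $\mathbf{Q}_k$ symmetric. Each device holds one sample, so $F=(F_1+F_2)/2$ and $\mu=0$. Since $\mathbf{Q}_k\succeq0$ has trace $5+\epsilon^2$, Assumption~\ref{as:convex} holds with $L=7$. Also $\mathbf{Q}_1+\mathbf{Q}_2\succ0$, so
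\[
\tb^\star=-(\mathbf{Q}_1+\mathbf{Q}_2+2\lambda\mathbf{I})^{-1}(\db_1+\db_2)
\]
has norm at most a constant $c_\epsilon$ that does not depend on $J$.

Start from $\tb_0=\mathbf{0}$. Because $\mathbf{Q}_k\db_k=\mathbf{0}$, device $k$ moves along the line spanned by $\db_k$, with
\[
\nabla F_k(\tb^\tau_{k,0})=(1-\eta\lambda)^\tau\db_k,\qquad\tb^J_{k,0}=-\ell\,\db_k,
\]
where $\ell\triangleq\eta\sum_{\tau<J}(1-\eta\lambda)^\tau$. For all $i,k$ and $\tau\le J$,
\[
\big\|[\nabla F(\tb_0)-\nabla F_k(\tb^\tau_{k,0})]_i\big\|\le\frac{\epsilon}{2}+\sqrt2\,\eta\lambda J<\epsilon.
\]
By convexity, the first claim holds with $\phi=\epsilon^2$.

Use two antennas, unit powers, and $\mathbf{h}_{k,0}=\mathbf{w}_{k,0}$ equal to the $k$-th unit vector, so that there is no interference. The largest squared norm of a local segment is $\nu=(1+\epsilon^2)\ell^2$. Choose $\sigma^2=1/(8\nu)$, which makes $H_0=1$. The right side of \eqref{eq:main} is then at most
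\[
1+8\epsilon^2\eta^2J^2+4c_\epsilon^2.
\]
On the other hand, $\E\tb_1=-\ell\,(1,0,1,0)$, and $\ell/(\eta J)\to1$ as $J\to\infty$. Hence
\[
\E\|\tb_1-\tb^\star\|^2\ge\|\E\tb_1-\tb^\star\|^2=(2+o(1))\,\eta^2J^2.
\]
The second claim follows by choosing $\epsilon$ with $4\epsilon^2<1/M$ and then taking $J$ large.
\end{IEEEproof}

Imposing the assumption also in rounds $t\ge T$ would not rescue the statement. In the same example with $\sigma=0$, every segment of $\nabla F(\tb_1)-\nabla F_k(\tb_1)$ has norm $\epsilon/2$. If the later learning rates have a small enough sum, all later iterates stay near $\tb_1$. By continuity, the assumption then holds in every round with $\phi=\epsilon^2$.

\section{Conclusion}

The SegOTA bound follows from the triangle inequality \eqref{eq:triangle} and an estimate for one gradient step. With gradient divergence measured along the centralized trajectory, as in the original proof, it holds for all $\eta_t<1/L$. With divergence measured at the start of the round, as originally printed, it holds under \eqref{eq:stepsize} but can fail by an arbitrary factor in general. The recursion \eqref{eq:rec} is valid in both settings and supports the original beamforming objective.

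\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We use a known polarization argument that turns a bound on Taylor remainders into a bound on gradients; see \cite{Berger} and \cite[Lemma~2.1]{Wachsmuth}.

\begin{IEEEproof}
Translate so that $\tb^\star=\mathbf{0}$, and put $\psi(\x)=\frac12\|\x\|^2-\gamma F(\x)$. Then $\nabla\psi(\x)=\x-\gamma\nabla F(\x)$ and $\nabla\psi(\mathbf{0})=\mathbf{0}$. Since $F$ is $L$-smooth and $\lambda$-strongly convex, the remainder
\[
R(\y,\x)\triangleq\psi(\y)-\psi(\x)-\nabla\psi(\x)^{\mathsf T}(\y-\x)
\]
lies between $\frac{1-\gamma L}{2}\|\y-\x\|^2$ and $\frac{1-\gamma\lambda}{2}\|\y-\x\|^2$. Thus $|R(\y,\x)|\le\frac{\kappa(\gamma)}{2}\|\y-\x\|^2$. For any $\mathbf{u}$ with $\|\mathbf{u}\|=\|\x\|$, let $\y_\pm=(\x\pm\mathbf{u})/2$. Then $\x-\y_\pm=\y_\mp$, and
\begin{align*}
\nabla\psi(\x)^{\mathsf T}\mathbf{u}
&=R(\y_+,\mathbf{0})-R(\y_-,\mathbf{0})\\
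&\qquad-R(\y_+,\x)+R(\y_-,\x)\\
&\le\kappa(\gamma)\big(\|\y_+\|^2+\|\y_-\|^2\big)=\kappa(\gamma)\|\x\|^2.
\end{align*}
Maximizing over $\mathbf{u}$ gives $\|\nabla\psi(\x)\|\le\kappa(\gamma)\|\x\|$.
\end{IEEEproof}

\end{document}
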